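# Nearly Optimal Dual Averaging Methods for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f+\Psi$, where $f$ is a convex loss that is Lipschitz in the Euclidean norm and $\Psi$ is a known convex regularizer. The standard convergence rates depend on $\Psi$ only through the size of its domain and its modulus of strong convexity. We determine how the deterministic oracle complexity depends on $\Psi$ itself. It equals the sequential fat-shattering dimension of the approximate faces of $\Psi$, up to a factor of two in the Lipschitz constant and factors polylogarithmic in the accuracy. The result holds for every regularizer with bounded domain, including every convex constraint, and none of the lost factors depends on the ambient dimension. The upper bound is attained by a weighted dual averaging method that uses no function values and allows the loss to change at every step. We also show that the ordinary fat-shattering dimension can underestimate the complexity quadratically, which disproves a conjecture of Sridharan for deterministic methods.

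**Keywords:** oracle complexity, structural convex optimization, dual averaging methods, online optimization, sequential fat-shattering dimension

## 1. Introduction

A regularized learning problem has an unknown part, the loss, and a known part, the regularizer. The regularized dual averaging (RDA) method of Xiao (2010) linearizes the former and treats the latter exactly. Its error after $t$ steps is $O(1/\sqrt t)$ in general and $O(\ln t/t)$ for strongly convex regularizers. The lower bounds that accompany these rates are proved for special regularizers, such as the indicator of a Euclidean ball or a squared Euclidean norm. They leave open how much can be gained from knowing any other regularizer.

In this paper, we answer that question for all convex regularizers at once. We first describe the two problems involved.

### 1.1 Regularized Convex Optimization

Consider the problem

$$\underset{w\in\mathbf R^n}{\text{minimize}}\quad \big\{\phi(w)\triangleq f(w)+\Psi(w)\big\}. \tag{1}$$

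Here $\Psi$ is closed, proper and convex, and its domain lies in the Euclidean ball of radius $D$ about the origin. The function $f$ is convex and $G$-Lipschitz on $\mathbf R^n$. An oracle returns its value and a subgradient at any query point. Let $N_\Psi(G,\varepsilon)$ be the least number of queries with which a deterministic method that knows $\Psi$ can find an $\varepsilon$-optimal point for every such $f$.

Our description of $N_\Psi$ uses two notions. The *approximate faces* of $\Psi$ are the compact convex sets

$$F(g,\varepsilon)=\Big\{w \;\Big|\; \langle g,w\rangle+\Psi(w)\le \min_v\{\langle g,v\rangle+\Psi(v)\}+\varepsilon\Big\}.$$

The second notion comes from online learning (Littlestone, 1988; Rakhlin et al., 2015). Label each internal node of a complete binary tree by a pair $(u,b)$ with $\|u\|\le1$ and $b\in\mathbf R$. A set $K$ *shatters* the tree with margin $\rho$ if the leaves can be labeled by points $w\in K$ so that, at every internal node,

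$$\langle u,w\rangle\ge b+\rho\ \text{ for leaves below the right child},\qquad \langle u,w\rangle\le b-\rho\ \text{ for leaves below the left child}.$$

The *sequential fat-shattering dimension* $\operatorname{sfat}(K,\rho)$ is the largest depth of such a tree. If the label $(u,b)$ may depend only on the level of the node, we get the ordinary fat-shattering dimension $\operatorname{fat}(K,\rho)$. We define

$$d_\Psi(G,\varepsilon)\triangleq\max_{\|g\|\le G}\operatorname{sfat}\big(F(g,\varepsilon),\,6\varepsilon/G\big). \tag{2}$$

Our main result is that, for every $n$, every $\Psi$ and every $0<\varepsilon\le GD/4$,

$$\left\lfloor\frac{d_\Psi(G/2,\varepsilon)}{20\ln(GD/\varepsilon)}\right\rfloor\;\le\; N_\Psi(G,\varepsilon)\;\le\; C\,\big(1+d_\Psi(G,\varepsilon)\big)\ln^{17}(GD/\varepsilon), \tag{3}$$

where $C$ is an absolute constant. We assume no separability, symmetry or curvature, and nothing about how $d_\Psi$ varies with $\varepsilon$.

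If $\Psi$ is the indicator of a convex set $K$, then $d_\Psi(G,\varepsilon)=\operatorname{sfat}(K,6\varepsilon/G)$. In this case Srebro and Sridharan (2012) bounded the complexity from below by the ordinary fat-shattering dimension, and Sridharan (2012, Section 10.1.2) conjectured that this dimension determines the complexity. We construct symmetric sets for which it is $\tilde O(1/\varepsilon)$, while the complexity is $\tilde\Omega(1/\varepsilon^2)$.

### 1.2 Regularized Online Optimization with Weights

Our upper bound solves a more general problem. At step $t$ we choose $w_t\in\operatorname{dom}\Psi$, and an adversary then chooses any $g_t$ with $\|g_t\|\le G$. Put

$$e_t(w)=\langle g_t,w_t-w\rangle+\Psi(w_t)-\Psi(w).$$

If $g_t$ is a subgradient of a convex loss $f_t$ at $w_t$, then $e_t(w)$ bounds the regularized regret against $w$ at step $t$. RDA controls the uniform average of the functions $e_\tau$. We allow the weights to be chosen afterwards, and control the *gap*

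$$\delta_t\triangleq\min_{\alpha}\ \max_w\sum_{\tau=1}^t\alpha_\tau e_\tau(w)=\max_w\ \min_{\tau\le t}e_\tau(w). \tag{4}$$

Here $\alpha$ ranges over probability vectors, and the equality is the minimax theorem. Suppose that $g_\tau\in\partial f(w_\tau)$ for all $\tau$ and that $\alpha$ attains the minimum. Then, by convexity,

$$\phi\Big(\sum_\tau\alpha_\tau w_\tau\Big)-\min_w\phi(w)\le\delta_t. \tag{5}$$

### 1.3 Outline of Contents

Section 2 presents the method, and Section 3 gives the upper and lower bounds. Section 4 evaluates $d_\Psi$ in examples and gives the counterexample to the conjecture. Sections 5 and 6 discuss related work, extensions and limitations. Appendices A–C contain the technical proofs.

### 1.4 Notations and Generalities

The norm $\|\cdot\|$ is Euclidean, $\mathcal B(R)$ is the ball of radius $R$ about the origin, and $P_U$ is the orthogonal projection onto a subspace $U$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, while $C_0,C_1,C_2$ stay fixed. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.

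We use three classical results, in which $\gamma$ is a standard Gaussian vector. For the first two, see Pisier (1989, Chapters 5 and 2).

- **Sudakov's inequality.** If $\mathbf E\sup_{w\in S}\langle\gamma,w\rangle\le\omega$, then $S$ can be partitioned into at most $\exp(C\omega^2/\Delta^2)$ sets of diameter at most $\Delta$.
- **Pisier's inequality.** Let $X$ be a normed space of dimension at most $n$, and let $W(\gamma)$ be a measurable map into its unit ball. Then the linear map $Bx=\mathbf E[\langle\gamma,x\rangle W(\gamma)]$ satisfies $\mathbf E\|B\gamma\|_X\le C\ln(1+n)$.
- **The lemma of Johnson and Lindenstrauss (1984).** Given $N$ vectors of norm at most one and $\theta\in(0,1)$, there is a linear map into dimension at most $C\theta^{-2}\ln(2N)$ that changes each of their squared norms and pairwise inner products by at most $\theta$.

## 2. Dual Averaging on Faces

The method is built on the following *cut game*, played on a compact convex set $K$ with a *depth* $r>0$. Initially all points of $K$ survive. In each round the player chooses $x\in\mathbf R^n$, and the opponent replies with a vector $a$ of norm at most one. A point $w$ continues to survive only if

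$$\langle a,w-x\rangle\ge r.$$

The player wins when no point survives. Let $H(K,r)$ be the least number of rounds in which the player can force a win. It is finite by Theorem 2 below.

In Algorithm 1, a weighted dual average selects a face of $\Psi$. The method then plays the cut game on that face, using a proximal step to convert each move into a query.

**Algorithm 1** Dual averaging on faces

**input:** $\Psi$, $G$, $D$, and an accuracy $\varepsilon\le GD/4$.

**initialize:** set $t=1$, choose a minimizer $w_1$ of $\Psi$, and receive $g_1$.

**for** $i=\lceil\log_2(GD/\varepsilon)\rceil,\dots,1,0$, with $\varepsilon_i=2^i\varepsilon$, **do**

1. Find weights $\alpha$ attaining the minimum in (4), and form the dual average $\bar g=\sum_\tau\alpha_\tau g_\tau$.
2. Start a cut game on $F(\bar g,\varepsilon_i)$ with depth $\varepsilon_i/G$. Repeat the following steps until it is won:
   - Increase $t$ by one, and let $x$ be the next move of an optimal strategy.
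   - Compute $w_t=\arg\min_w\big\{\Psi(w)+\frac{G^2}{2\varepsilon_i}\|w-x\|^2\big\}$ and receive $g_t$.
   - Put $v=g_t+\frac{G^2}{\varepsilon_i}(x-w_t)$. Use $a=-v/\|v\|$ as the opponent's reply, or $a=0$ if $v=0$.

**output:** weights $\alpha$ attaining the minimum in (4), and the point $\bar w=\sum_\tau\alpha_\tau w_\tau$.

The next lemma needs no bound on the subgradients of $\Psi$.

**Lemma 1** *In Step 2, every $w$ with $e_t(w)\ge\varepsilon_i$ satisfies $\langle a,w-x\rangle\ge\varepsilon_i/G$.*

**Proof** The vector $s=v-g_t$ belongs to $\partial\Psi(w_t)$. Hence $\langle v,w_t-w\rangle\ge e_t(w)\ge\varepsilon_i$, and in particular $v\ne0$. We also have $\langle v,s\rangle=\|v\|^2-\langle v,g_t\rangle\ge(\|v\|^2-G^2)/2$. Since $x-w_t=\varepsilon_i s/G^2$,

$$\langle v,x-w\rangle\ge\frac{\varepsilon_i}{2}\Big(1+\frac{\|v\|^2}{G^2}\Big)\ge\frac{\varepsilon_i}{G}\|v\|. \qquad\blacksquare$$

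## 3. Complexity Bounds

### 3.1 Upper Bound

Most of our work goes into the following theorem, which is proved in Appendices B and C.

**Theorem 2** *For every nonempty compact convex set $K\subset\mathcal B(R)$ and every $\rho>0$,*

$$H(K,\rho/6)\le C\big(1+\operatorname{sfat}(K,\rho)\big)\ln^{16}(2+R/\rho).$$

To see the difficulty, note that a small sequential dimension provides a small family of experts that predict the values $\langle a,w\rangle$. The player, however, must choose a single point before seeing $a$. A cut of depth $\rho$ at the mean of a distribution on $K$ may remove only a fraction of order $\rho/R$ of its mass. A halving argument therefore loses a factor $R/\rho$, which can be far larger than the dimension itself.

We remove this loss in two steps. Appendix B shows that convexity forces a regular structure. Roughly, if $d=\operatorname{sfat}(K,\rho)$, then after $\tilde O(d)$ directions are projected out, the dimension at margin $M\rho$ is $\tilde O(d/M)$. Appendix C constructs one potential function that handles both the exceptional directions and the remaining ones, so that their costs add.

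**Theorem 3** *Let $0<\varepsilon\le GD/4$. Against any adaptively chosen vectors with $\|g_t\|\le G$, Algorithm 1 stops with $\delta_t\le\varepsilon$ after at most*

$$C\big(1+d_\Psi(G,\varepsilon)\big)\ln^{17}(GD/\varepsilon)$$

*steps. By (5), this number also bounds $N_\Psi(G,\varepsilon)$.*

**Proof** We show that stage $i$ reduces the gap from at most $2\varepsilon_i$ to at most $\varepsilon_i$. The first stage can start because $\delta_1\le2GD$.

At the start of stage $i$, the function $\sum_\tau\alpha_\tau e_\tau(w)$ equals $-\langle\bar g,w\rangle-\Psi(w)$ plus a constant, and its maximum is at most $2\varepsilon_i$. Suppose that some $w$ has $e_\tau(w)\ge\varepsilon_i$ for all steps up to the end of the stage. Then $w\in F(\bar g,\varepsilon_i)$, and by Lemma 1 it survives the whole game. This is impossible, so the gap at the end of the stage is at most $\varepsilon_i$.

We have $\|\bar g\|\le G$. Contracting $F(\bar g,\varepsilon_i)$ by the factor $2^{-i}$ toward a point of $F(\bar g,0)$ maps it into $F(\bar g,\varepsilon)$. Therefore

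$$\operatorname{sfat}\big(F(\bar g,\varepsilon_i),6\varepsilon_i/G\big)\le d_\Psi(G,\varepsilon).$$

Applying Theorem 2 to each of the $O(\ln(GD/\varepsilon))$ stages gives the result. ■

### 3.2 Lower Bound

An online adversary can simply follow a shattered tree. An optimization oracle must also keep its answers consistent with a single convex function. The next lemma, proved in Appendix A.1, makes this possible at a logarithmic cost.

**Lemma 4** *Let a tree of depth $L\ge1$ be shattered with margin $\rho$ by points of $\mathcal B(R)$. Let $A$ contain at least a fraction $e^{-L/10}$ of its leaves, and let $k\le L/(20\ln(2R/\rho))$. Consider $k$ rounds of the following form:*

1. *An opponent names a vector $x_t$.*
2. *We name a number $b_t$ and a unit vector $u_t$ orthogonal to $x_1,\dots,x_t,u_1,\dots,u_{t-1}$.*
3. *The opponent names a sign $\sigma_t$.*

*We can play so that, at the end, some leaf of $A$ has a label $w$ with $\sigma_t(\langle u_t,w\rangle-b_t)\ge\rho/2$ for all $t$. If all $x_t=0$, the vectors $u_t$ lie in the span of the vectors at the nodes of the tree.*

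**Theorem 5** *For $0<\varepsilon\le GD/2$,*

$$N_\Psi(2G,\varepsilon)\ge\left\lfloor\frac{d_\Psi(G,\varepsilon)}{20\ln(GD/\varepsilon)}\right\rfloor.$$

**Proof** Call the right-hand side $k$, and assume $k\ge1$. Let $g$ attain the maximum in (2). Apply Lemma 4 to a deepest tree shattered by $F(g,\varepsilon)$, with $\rho=6\varepsilon/G$, $R=D$, and $A$ the set of all leaves.

Consider a method with queries $x_1,\dots,x_{k-1}$ and output $x_k$, and pass these points to the lemma. In round $t$, choose $\sigma_t$ so that $\sigma_tb_t\ge0$, and put $a_t=-\sigma_tu_t$. Answer the query according to

$$f_t(x)=\langle g,x\rangle+\max_{s\le t}\Big\{G\langle a_s,x\rangle-\frac{s\varepsilon}{2k}\Big\}.$$

We have $\langle a_s,x_t\rangle=0$ for all $s\ge t$, so $f_k$ and $f_t$ agree in a neighborhood of $x_t$. All answers are therefore valid for $f_k$, which is convex and $2G$-Lipschitz.

Let $m=\min_v\{\langle g,v\rangle+\Psi(v)\}$. The objective $f_k+\Psi$ is at least $m-\varepsilon/2$ at $x_k$. The lemma provides $w\in F(g,\varepsilon)$ with $\langle a_t,w\rangle\le-3\varepsilon/G$ for all $t$, and there the objective is at most $m-2\varepsilon$. Hence $x_k$ is not $\varepsilon$-optimal. ■

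Theorems 3 and 5 together give (3).

## 4. Computing the Dimension

A *predictor* is a real-valued function of a finite list of vectors. Let $\operatorname{ent}(K,r,k)$ be the logarithm of the least size of a family of predictors with the following property. For every $w\in K$ and all $u_1,\dots,u_k\in\mathcal B(1)$, some member $p$ satisfies

$$|p(u_1,\dots,u_t)-\langle u_t,w\rangle|\le r,\qquad t=1,\dots,k.$$

The following standard estimates are proved in Appendix A.2.

**Lemma 6** *Let $K\subset\mathcal B(s)$ be nonempty.*

*(a) $\operatorname{sfat}(K,\rho)\le s^2/\rho^2$, and $\operatorname{ent}(K,4\rho,k)\le\operatorname{sfat}(K,\rho)\ln(1+k\lceil2s/\rho\rceil)$.*

*(b) If $\operatorname{sfat}(K,\rho)\ge k$ and $r<\rho$, then $\operatorname{ent}(K,r,k)\ge k\ln2$.*

*(c) $\operatorname{ent}(K+K',r+r',k)\le\operatorname{ent}(K,r,k)+\operatorname{ent}(K',r',k)$.*

*(d) We have $\operatorname{ent}(K,r,k)\le C(s/r)^2\ln(2+ks/r)$. If $K$ lies in a subspace of dimension $j$, then $\operatorname{ent}(K,r,k)\le j\ln(1+2s/r)$. If $K$ is the convex hull of $N$ points, then $\operatorname{ent}(K,r,k)\le C(1+s/r)\ln(2N+ks/r)$.*

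### 4.1 Examples

In these examples $\rho=6\varepsilon/G$. In the last two, the hidden logarithms may involve $n$.

- *General and strongly convex regularization.* Lemma 6(a) gives $d_\Psi\le(GD/6\varepsilon)^2$. If $\Psi$ is $\sigma$-strongly convex, each face lies in a ball of radius $\sqrt{2\varepsilon/\sigma}$, so $d_\Psi\le G^2/(18\sigma\varepsilon)$. Up to logarithms, the two rates of RDA are thus obtained by replacing each face with an enclosing ball.

- *A total variation constraint.* Let $n\ge(GD/\varepsilon)^{2/3}$ be a power of two. Let $\Psi$ be the indicator of $\{w\in\mathcal B(D)\mid\sum_i|w^{(i+1)}-w^{(i)}|\le D/\sqrt n\}$. The Haar coefficients of such a vector at level $j$ have $\ell_1$-norm at most $D2^{-j/2}$. So the set lies in the sum of a $2^j$-dimensional ball and an $\ell_1$-ball of radius $4D2^{-j/2}$ in the Haar basis. Taking $2^j$ of order $(D/\rho)^{2/3}$ in Lemma 6 gives $d_\Psi=\tilde O((D/\rho)^{2/3})$.

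  Conversely, let $k\le(D/2\rho)^{2/3}$ be a power of two. The set contains every vector that takes a constant value $\pm\rho\sqrt{k/n}$ on each of $k$ equal blocks, so $d_\Psi\ge k$. Hence $N_\Psi=\tilde\Theta((GD/\varepsilon)^{2/3})$, which corresponds to the rate $t^{-3/2}$.

- *Nuclear norm regularization.* Let $\Psi(X)=\lambda\|X\|_*$ on the Frobenius ball of radius $D$ in $\mathbf R^{n\times n}$. Put $\kappa=G^2/\lambda^2$, and assume $4\le\kappa\le n/2$. Write $X$ in blocks in the singular bases of $g$, with the first block corresponding to the at most $4\kappa$ singular values above $\lambda/2$. Compare $X\in F(g,\varepsilon)$ with the matrix that keeps only its block $X_{11}$. Since $\|X\|_*\ge\|X_{11}\|_*+\|X_{22}\|_*$, we get $\|X_{22}\|_*\le2\varepsilon/\lambda$. Lemma 6 then gives $d_\Psi=\tilde O(\kappa n)$.

  Conversely, take $j=\lfloor\kappa\rfloor$, $g=-\lambda(I_j\oplus0)$ and $a=D/(2\sqrt j)$. Let $X$ have first $j$ rows $[\,aI_j\ \ B\,]$ and all other rows zero. Then $\langle g,X\rangle+\lambda\|X\|_*\le\lambda\|B\|_F^2/(2a)$. For small $\varepsilon$, the face therefore contains all such matrices in which $B$ has entries $\pm\rho$. Hence $d_\Psi\ge j(n-j)$. The same construction applies with $G/2$ in place of $G$, so $N_\Psi=\tilde\Theta(nG^2/\lambda^2)$ for small $\varepsilon$.

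### 4.2 Failure of the Ordinary Fat-Shattering Dimension

**Theorem 7** *For every integer $L\ge2$ there is a symmetric polytope $K\subset\mathcal B(1)$ such that*

$$\operatorname{fat}(K,\rho)\le\frac C\rho\ln\frac{2L}\rho\qquad\text{for all }0<\rho\le1,$$

*while its indicator $\Psi$ satisfies $N_\Psi(2,\varepsilon)\ge\lfloor L/(20\ln(1/\varepsilon))\rfloor$ at $\varepsilon=1/(6\sqrt L)$.*

**Proof** Take one coordinate vector $\mathbf e_v$ for each internal node $v$ of a binary tree of depth $L$. Identify nodes with strings of signs. For each leaf $\sigma\in\{\pm1\}^L$, put

$$w_\sigma=\frac1{\sqrt L}\sum_{t=1}^L\sigma_t\,\mathbf e_{(\sigma_1,\dots,\sigma_{t-1})},$$

and let $K=\operatorname{conv}\{\pm w_\sigma\}$. The labels $(\mathbf e_v,0)$ show that $\operatorname{sfat}(K,1/\sqrt L)\ge L$. Theorem 5 gives the lower bound.

Now suppose that fixed vectors $u_1,\dots,u_k$ are shattered with margin $\rho$, so that $k\le\rho^{-2}$. Mark each node $v$ for which $|\langle u_i,\mathbf e_v\rangle|>\rho/(2\sqrt L)$ for some $i$, and mark all its ancestors. At most $4L^2k/\rho^2$ nodes are marked.

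Let $Q$ project onto the marked coordinates. Then $|\langle u_i,w-Qw\rangle|\le\rho/2$ on $K$, so $QK$ shatters the same vectors with margin $\rho/2$. The point $Qw_\sigma$ is determined by the last marked node on the path to $\sigma$ and the sign taken there. Thus $QK$ is the convex hull of at most $18L^2/\rho^4$ points of $\mathcal B(1)$. Parts (b) and (d) of Lemma 6, with $r=\rho/4$, give the bound on $k$. ■

## 5. Related Work

The oracle model and the use of gradients orthogonal to past queries go back to Nemirovsky and Yudin (1983). Braun et al. (2017) proved lower bounds for randomized methods on boxes and $\ell_p$-balls. Theorem 5 replaces the fixed vectors in the lower bound of Srebro and Sridharan (2012) with an arbitrary adaptive tree. Theorem 7 shows that this can improve the bound quadratically.

The closest work on upper bounds is that of Bullins et al. (2026), who treat domains and Lipschitz conditions given by different norms and discuss Sridharan's conjecture. As we understand their method, it also passes through an online game and sequential dimensions, and we claim no priority for that idea. Martínez-Rubio and Guzmán (2026) obtain efficient methods in such settings through nested convex body chasing. Loginov et al. (2026) study related minimax rates on the $\ell_1$-ball. For gradient-free methods, Dorn et al. (2026) give lower bounds that depend on the spectrum of a quadratic regularizer. We know of no earlier pair of bounds that match, at every accuracy, for arbitrary regularizers or even for arbitrary convex sets.

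Weighted dual averaging is due to Nesterov (2009). Xiao (2010, Appendix B) remarked that this scheme did not appear to extend to nontrivial regularizers. Our weights are chosen differently: they form an accuracy certificate in the sense of Nemirovski et al. (2010). The stages of Algorithm 1 resemble those of level methods (Lemaréchal et al., 1995).

Several tools in the proofs have known origins. Lemma 6(a) follows Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2015). Appendix B.1 is in the spirit of the Gaussian width estimates of Milman and Pisier (1987). The potential in Appendix C combines the mean width potential for Steiner points (Bubeck et al., 2020), exponential perturbations (Kalai and Vempala, 2005), and chaining over experts (Cesa-Bianchi and Lugosi, 1999). The determinant count there is of the kind used by Hazan et al. (2007).

## 6. Discussions and Extensions

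Theorem 3 allows arbitrary vectors $g_t$, whereas Theorem 5 concerns one fixed function whose values are also revealed. Hence, within the losses in (3), neither function values nor the existence of a fixed objective helps a deterministic method.

For example, let $g_t=\mathcal A(w_t)$ for a monotone operator $\mathcal A$ bounded by $G$. Monotonicity and (4) show that the output of Algorithm 1 satisfies

$$\langle\mathcal A(w),\bar w-w\rangle+\Psi(\bar w)-\Psi(w)\le\varepsilon\qquad\text{for all }w\in\operatorname{dom}\Psi.$$

For every regularizer, then, monotone variational inequalities have nearly the same oracle complexity as convex minimization.

Our results count oracle calls only. Algorithm 1 uses an optimal strategy for the cut game, and we do not give an efficient implementation. The lower bound covers deterministic methods, and both bounds use the Euclidean norm in an essential way. Randomized methods and other norms are left open. We have not tried to reduce the exponent 17.

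## Appendix A. Trees and Predictors

### A.1 Proof of Lemma 4

We identify leaves with their labels, keeping different leaves distinct. For a nonempty set $A$ of leaves and a node $v$ at depth $|v|$, let $p_v(A)$ be the fraction of the leaves below $v$ that belong to $A$. Define

$$\operatorname{def}(A)=\min_v\big\{|v|\ln(3/2)-\ln p_v(A)\big\}.$$

Initially $\operatorname{def}(A)\le L/10$. We shrink $A$ by two operations.

*Restriction.* Given a unit vector, partition $A$ into slabs of width $\rho/\sqrt{2k}$ in that direction. By Lemma 6(a), $k\le L\le R^2/\rho^2$, so there are at most $(2R/\rho)^2$ slabs. Keep the part with the largest density at a minimizing node. This increases $\operatorname{def}$ by at most $2\ln(2R/\rho)$.

*Splitting.* Suppose $\operatorname{def}(A)<L\ln(3/2)$. Then a minimizing node $v$ is internal. By minimality, each child has density at most $\frac32p_v(A)$. The two densities average to $p_v(A)$, so each is at least $\frac12p_v(A)$. The parts $A^\pm$ of $A$ below the two children therefore satisfy

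$$\operatorname{def}(A^\pm)\le\operatorname{def}(A)+\ln4\le\operatorname{def}(A)+2\ln(2R/\rho).$$

The vector $u$ at $v$ satisfies $\langle u,w^+-w^-\rangle\ge2\rho$ for all $w^\pm\in A^\pm$.

We maintain an orthonormal list of at most $2k$ vectors, along each of which $A$ has been restricted. In round $t$, extend the list if necessary so that its span $U$ contains $x_t$, and restrict along the new vector. Then $P_UA$ has diameter at most $\rho$.

Now split $A$. We have $\langle P_{U^\perp}u,w^+-w^-\rangle\ge\rho$ for all $w^\pm\in A^\pm$. So the unit vector $u_t$ in the direction of $P_{U^\perp}u$ separates $A^+$ from $A^-$ by a gap of at least $\rho$. Let $b_t$ be the midpoint of that gap. Given $\sigma_t$, keep $A^{\sigma_t}$, add $u_t$ to the list, and restrict along it.

Each round increases $\operatorname{def}$ by at most $6\ln(2R/\rho)$. Throughout the $k$ rounds we therefore have $\operatorname{def}(A)\le0.4L<L\ln(3/2)$, so every split is possible. Any leaf of the final set has the required property. The statement about the span follows from the construction. ■

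### A.2 Proof of Lemma 6

(a) Follow a uniformly random path, with signs $\sigma_t$, in a shattered tree of depth $L$. Then

$$L\rho\le\mathbf E\sum_t\sigma_t(\langle u_t,w\rangle-b_t)\le s\,\mathbf E\Big\|\sum_t\sigma_tu_t\Big\|\le s\sqrt L.$$

For the second claim, partition $[-s,s]$ into $\lceil2s/\rho\rceil$ intervals of length at most $\rho$. Maintain a set $S$ containing $w$, initially $K$. Given $u$, let $S_I=\{v\in S\mid\langle u,v\rangle\in I\}$. Predict the midpoint of an interval that maximizes $\operatorname{sfat}(S_I,\rho)$ among the nonempty parts.

If the error exceeds $4\rho$, replace $S$ by $S_J$, where $J$ is the correct interval. The two intervals are at distance at least $2\rho$. Hence $\operatorname{sfat}(S_J,\rho)<\operatorname{sfat}(S,\rho)$, since otherwise we could join two trees to form a deeper one. There are thus at most $\operatorname{sfat}(K,\rho)$ replacements. Listing their times and intervals specifies a predictor, which at those times predicts the midpoint of the listed interval. Counting the lists proves the claim.

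(b) One predictor cannot serve two different leaves along their respective paths, because it would fail for one of them at the node where the paths separate.

(c) Add the predictors.

(d) The first bound follows from (a), and the second from a Euclidean $r$-net. For the third we use Maurey's sampling argument. Sampling $j$ vertices independently shows that each point of $K$ is within $s/\sqrt j$ of one of at most $N^j$ averages. Apply (c) and the first bound to the remainder, and take $j=\lceil s/r\rceil$. ■

## Appendix B. A Regularity Theorem for Convex Sets

In this appendix and in Appendix C.2, $\Theta$ is an integer larger than a suitable absolute constant, $\ell=\ln\Theta$, and $R=\Theta r$. We assume that $K$ is compact and convex, that $h$ is an integer, and that

$$K=-K\subset\mathcal B(R)\subset\mathbf R^n,\qquad n\le\Theta^8,\qquad \operatorname{ent}(K,r,\Theta^5)\le h,\qquad 1\le h\le\Theta^3. \tag{6}$$

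Let $k$ be the power of two with $8h\ell\le k<16h\ell$. Put $\omega=C_0rk\ell^2$, where $C_0\ge1$ is fixed in Lemma 9.

**Theorem 8** *Under (6), there is a subspace $V$ of dimension at most $Ck\ell$ such that $P=P_{V^\perp}$ satisfies $PK\subset\mathcal B(2\omega)$ and*

$$\operatorname{sfat}(PK,\,C_1\omega/j)\le40\ell j,\qquad j=16,32,\dots,k.$$

*Here $C_1\ge4$ is an absolute constant.*

### B.1 Bounding Gaussian Widths

**Lemma 9** *There is a subspace $V_0$ of dimension at most $Ck\ell$ with the following property. For every subspace $U\subset V_0^\perp$ of dimension at most $k$, a standard Gaussian vector $\gamma$ in $U$ satisfies $\mathbf E\max_{w\in K}\langle\gamma,w\rangle\le\omega$.*

**Proof** Let $\|\cdot\|_K$ be the norm on the span of $K$ whose unit ball is $K$. Call a linear map $B$ from a Euclidean space into this span *admissible* if $\mathbf E\|B\gamma\|_K\le1$. By Jensen's inequality, restricting $B$ to a subspace preserves admissibility. The singular values $s_1(B)\ge s_2(B)\ge\cdots$ are at most $2R$, because $\mathbf E|\langle u,B\gamma\rangle|\le R$ for every unit vector $u$.

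We first show that every admissible map satisfies

$$s_{2h}(B)<4r. \tag{7}$$

Otherwise, consider the coordinates along its first $2h$ left singular vectors. In these coordinates, (6) covers $2K$ by at most $e^h$ cubes of side $4r$. Each cube has probability at most $(2\pi)^{-h}$ under the law of $B\gamma$. But $B\gamma\in2K$ with probability at least $1/2$, and $(e/2\pi)^h<1/2$. This proves (7).

Fix a power of two $j\le k$, and let $m=k/j$. We greedily choose admissible maps $B_1,B_2,\dots$ on $\mathbf R^j$. Let $Q_i$ project onto the orthogonal complement of the ranges of $B_1,\dots,B_{i-1}$. We require that $s_j(Q_iB_i)\ge4erm$.

Suppose that $m$ maps can be chosen. Then $B=m^{-1}[B_1\ \cdots\ B_m]$ is admissible by the triangle inequality. Block Gram–Schmidt orthogonalization shows that the product of its $k$ singular values is at least $(4er)^k$. By (7), this product is at most $(2R)^{2h}(4r)^{k-2h}$. It follows that $k\le2h\ell$, a contradiction.

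The process therefore stops with ranges spanning fewer than $k$ dimensions. Let $V_0$ be the sum of these spans over all powers of two $j\le k$. Every admissible $B$ satisfies $s_j(P_{V_0^\perp}B)\le4erk/j$ for these $j$, since otherwise a restriction of $B$ would continue the corresponding process. Consequently

$$\sum_{i\le k}s_i(P_{V_0^\perp}B)\le\sum_{i\le k}\frac{8erk}{i}\le Crk\ell.$$

Finally, given $U$, let $W(\gamma)\in K$ be a measurable maximizer of $\langle\gamma,\cdot\rangle$. Define $Bx=\mathbf E[\langle\gamma,x\rangle W]$ for $x\in U$. By Pisier's inequality, $B/(C\ell)$ is admissible. Hence $\mathbf E\langle\gamma,W\rangle=\operatorname{tr}(P_UB)\le C_0rk\ell^2$. ■

### B.2 Proof of Theorem 8

Fix $j\in\{16,32,\dots,k\}$, and put $\rho=C_1\omega/j$, $L=\lceil40\ell j\rceil$ and $M=k/j$. We claim that there is a subspace $V_j\subset V_0^\perp$ of dimension at most $k$ such that

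$$\operatorname{sfat}\big(P_{(V_0+V_j)^\perp}K,\rho\big)<L. \tag{8}$$

The theorem then follows with $V=V_0+\sum_jV_j$. The bound on the radius of $PK$ is Lemma 9 for one-dimensional $U$.

Suppose that the claim fails. Then for each $U\subset V_0^\perp$ of dimension at most $k$, the set $K$ shatters, with margin $\rho$, a tree of depth $L$ whose vectors lie in $(V_0+U)^\perp$. We will combine points from $M$ such trees to encode $k$ signs in a single point of $K$.

*Construction.* Read $\sigma\in\{\pm1\}^k$ in $M$ blocks of length $j$. We construct orthonormal vectors $u_1,\dots,u_k\in V_0^\perp$ and thresholds $b_1,\dots,b_k$, where $(u_t,b_t)$ depends only on the signs before $t$.

At the start of block $i$, let $U_i$ be the span of the vectors already constructed, and take a tree as above for $U=U_i$. By Lemma 9 and Sudakov's inequality, there is a set $A_i$, containing at least a fraction $e^{-L/10}$ of the leaves, such that $P_{U_i}A_i$ has diameter at most $C\omega/\sqrt j$. Fix a point $w_i^\circ\in A_i$.

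Apply Lemma 4 to $A_i$ for $j$ rounds, with $x_t=0$ and the signs of block $i$. This is allowed because $\rho\ge r$ gives $\ln(2R/\rho)\le2\ell$. We obtain $w_i\in A_i$ with

$$\sigma_t(\langle u_t,w_i\rangle-b_t)\ge\rho/2\qquad\text{for all $t$ in block $i$}. \tag{9}$$

The difference $v_i=w_i-w_i^\circ$ lies in $2K$ and satisfies $\|P_{U_i}v_i\|\le C\omega/\sqrt j$.

After the last block, choose signs $\theta_1,\dots,\theta_M$ such that $z=\sum_i\theta_iP_{U_i}v_i$ satisfies $\|z\|^2\le CM\omega^2/j$. Such signs exist, since the bound holds on average for random signs. By symmetry and convexity,

$$W=\frac1{2M}\sum_{i=1}^M\theta_iv_i\in K.$$

*Decoding.* Some predictor $p$, from a fixed family of size at most $e^h$, approximates every $\langle u_t,W\rangle$ within $r$. If $t$ is in block $i$, then $u_t$ is orthogonal to $U_{i'}$ for $i'\le i$ and belongs to $U_{i'}$ for $i'>i$. Hence

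$$2M\langle u_t,W\rangle=\sum_{i'<i}\theta_{i'}\langle u_t,v_{i'}\rangle+\theta_i\langle u_t,w_i-w_i^\circ\rangle+\langle u_t,z\rangle.$$

The signs before $t$ determine $u_1,\dots,u_t$, the threshold $b_t$, the point $w_i^\circ$, and all $v_{i'}$ with $i'<i$. Given also $p$ and $\theta$, we can therefore estimate $\langle u_t,w_i\rangle-b_t$ with error at most $2Mr+|\langle u_t,z\rangle|$.

For $C_1\ge8$ we have $2Mr\le\rho/4$. By (9), the sign of the estimate equals $\sigma_t$ unless $|\langle u_t,z\rangle|\ge\rho/4$. Since the $u_t$ are orthonormal, the number of such indices is at most

$$\frac{16\|z\|^2}{\rho^2}\le\frac{Ck}{C_1^2}\le\frac k{10},$$

provided that $C_1$ is large enough.

Thus $\sigma$ can be recovered, one sign at a time, from $p$, $\theta$, and the set of indices where the estimate has the wrong sign. There are at most $2^{0.47k}$ sets of at most $k/10$ indices, and $M\le k/16$. Therefore $2^k\le e^h2^{0.54k}$, which gives $k<4h$. This contradicts $k\ge8h\ell$ and proves (8). ■

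## Appendix C. Analysis of the Cut Game

### C.1 Two Reductions

**Lemma 10** *For every positive integer $\Lambda$, we have $H(K,r)\le\Lambda^2H(K,\Lambda r)$.*

**Proof** To simulate a move $x$ of the deeper game, play $x_1=x$ and $x_{i+1}=x_i+ra_i$, where $a_i$ is the reply to $x_i$. Each survivor satisfies $\|w-x_{i+1}\|^2\le\|w-x_i\|^2-r^2$. After $\Lambda^2$ rounds, all survivors are at distance at least $\Lambda r$ from $x$. They form a closed convex set, so they lie in a halfspace $\langle a,w-x\rangle\ge\Lambda r$ with $\|a\|=1$. Use $a$ as the reply in the deeper game. ■

A *$\delta$-obstruction* in $K$, of depth $T$ and width $m$, is a complete $m$-ary tree of depth $T$ with the following labels. Each leaf carries a point of $K$, and each edge carries an affine function $y(w)=\langle a,w\rangle-b$ with $\|a\|\le1$. We require that:

- **(O1)** Each edge function is nonnegative at all leaves below that edge.
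- **(O2)** For each internal node, the average of its $m$ outgoing edge functions is at most $-\delta$ at all leaves below that node.

**Lemma 11** *If $K\subset\mathcal B(R)$, $H(K,2\delta)>T$ and $m\ge R^2/\delta^2$, then $K$ contains a $\delta$-obstruction of depth $T$ and width $m$.*

**Proof** Consider a position from which the opponent can keep a survivor for $t\ge1$ more rounds. To every move there is a reply after which this is possible for $t-1$ rounds. From this same position, take such replies $a_1,\dots,a_m$ to the moves $x_1=0$ and $x_{i+1}=x_i+\delta a_i$. Telescoping $\|w-x_i\|^2$ gives

$$\sum_{i=1}^m\langle a_i,w-x_i\rangle\le\frac{R^2}{2\delta}+\frac{m\delta}2\le m\delta\qquad\text{for all }w\in K.$$

So the functions $y_i(w)=\langle a_i,w-x_i\rangle-2\delta$ satisfy (O2). Continue recursively from each of the $m$ new positions, and label each leaf by a survivor. This gives (O1). ■

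### C.2 Excluding Deep Obstructions

**Lemma 12** *There is an absolute constant $C_2$ such that, under (6), $K$ contains no $\delta$-obstruction of width $m\le\Theta^2$ and depth $T$ with*

$$C_2\ell^7h\le T\le\Theta^3,\qquad\delta\ge C_2\ell^4r.$$

**Proof** Suppose that there is one. Raise each threshold $b$ until its edge function vanishes at some leaf below the edge. This preserves (O1) and (O2), and ensures $|y|\le2R$ on $K$. Take $V$ and $P$ from Theorem 8. Let $\beta=c/\ell$ for a small absolute constant $c$, and let $\eta=\beta^2$.

*Step 1: Normalizing the edges.* We attach a positive semidefinite matrix $\Sigma$ to each node, starting with $\Theta^{-2}P_V$ at the root. At a given node, put $M=\Sigma+P$. For an outgoing edge whose function $y$ has gradient $a$, put

$$\nu=\max\big\{2,\sqrt{a^TM^{-1}a}\big\},\qquad u=a/\nu,\qquad\bar y=y/\nu.$$

Call the edge *long* if $\nu>2$ and *short* otherwise. The child receives the matrix $\Sigma+\eta^2uu^T$ if the edge is long, and $\Sigma$ if it is short. Note that $\|u\|\le1/2$ and $|\bar y|\le R$.

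Let $p=M^{-1}u$ and $q=Pp$. Then

$$u=\Sigma p+q,\qquad q\in V^\perp,\qquad p^T\Sigma p+\|q\|^2=u^TM^{-1}u\le1. \tag{10}$$

Suppose that a path contains $N$ long edges. Each multiplies $\det M$ by $1+\eta^2$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks for $V$ and $V^\perp$, we get

$$(1+\eta^2)^N\le(1+T\Theta^2)^{\dim V}\exp(\eta^2N/4).$$

Since $\ln(1+\eta^2)\ge\eta^2/2$, it follows that $N\le C\eta^{-2}\ell\dim V\le C\ell^7h$. For large $C_2$, at least half the edges on every path from the root to a leaf are short.

*Step 2: The potential.* Let $I=\log_2k-3$, so that $I\le C\ell$, and put $\tau_i=C_1\omega2^{-i}$ for $0\le i\le I$. For $1\le i\le I$, apply Theorem 8 with $j=2^{i+3}$ and then Lemma 6(a). This gives

$$\operatorname{ent}(PK,\tau_i/2,mT)\le C\ell^22^i.$$

For each leaf, list the vectors $q$ of all $m$ outgoing edges at each node on its path, in order from the root. For each $i$, assign to the leaf a predictor that is accurate within $\tau_i/2$ on this list. This is possible because $\langle q,w\rangle=\langle q,Pw\rangle$.

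Let $\mathcal P_i$ be the partition of the leaves according to their first $i$ assigned predictors. Thus $\mathcal P_0$ has one cell. Let $\mathcal P_{I+1}$ be the partition into single leaves. These partitions are nested, and

$$\ln|\mathcal P_i|\le C\ell^22^i\quad(i\le I),\qquad\ln|\mathcal P_{I+1}|\le2T\ell.$$

Suppose that $w$ and $w'$ lie below a common node and in the same cell of $\mathcal P_i$, where $0\le i\le I$. Then every outgoing edge of that node satisfies

$$|\langle q,w-w'\rangle|\le\tau_i. \tag{11}$$

For $i\ge1$, this holds because the two leaves have the same predictor and their lists agree through that node. For $i=0$, it follows from $PK\subset\mathcal B(2\omega)$.

Give each cell of each of $\mathcal P_1,\dots,\mathcal P_{I+1}$ an independent exponential random variable of mean one. Let $X_i(w)$ be the variable of the cell of $\mathcal P_i$ that contains $w$. At a node with matrix $\Sigma$ and set of leaves $S$, draw an independent $z\sim N(0,\Sigma)$ and define

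$$Z(w)=\langle z,w\rangle+\sum_{i=0}^I\tau_iX_{i+1}(w),\qquad\Phi=\mathbf E\max_{w\in S}Z(w).$$

At a leaf, $\Phi\ge0$. The expected maximum of $N$ such exponential variables is at most $1+\ln N$. Hence

$$\Phi(\text{root})\le r\sqrt{\dim V}+C\ell^3\omega+C\frac\omega kT\ell\le Cr\ell^3T, \tag{12}$$

where we used $\omega=C_0rk\ell^2$ and $T\ge\ell^7h$.

*Step 3: Stability.* Fix a node and an outgoing edge. Let $W_\mu$ be the leaf that maximizes $Z+\mu\bar y$ over $S$. It is almost surely unique. We claim that, for $0\le\mu\le2\beta$ and every function $\psi:S\to[0,R]$,

$$\tfrac56\,\mathbf E\psi(W_0)-r\;\le\;\mathbf E\psi(W_\mu)\;\le\;\tfrac65\,\mathbf E\psi(W_0)+r. \tag{13}$$

We treat the two terms of $u=\Sigma p+q$ separately. Let $W'_\mu$ maximize $Z+\mu\langle\Sigma p,\cdot\rangle$ over $S$.

Condition on $z$, and consider an outcome in which $W'_\mu=w$. Increase each of the variables $X_1(w),\dots,X_{I+1}(w)$ by $\mu$. For another leaf $w'$, let $i$ be the last level at which $w$ and $w'$ share a cell. The increase improves $w$ relative to $w'$ by at least $\mu\tau_i$. By (11), the new outcome has $W_\mu=w$.

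This shift multiplies the joint density by $e^{-\mu(I+1)}$. The same argument applies with $W_\mu$ and $W'_\mu$ exchanged. For small $c$, the probabilities of each leaf under their two laws therefore differ by a factor of at most $e^{1/20}$.

Next, $W'_\mu$ is obtained from $W_0$ by shifting $z$ by $\mu\Sigma p$. The likelihood ratio of this shift is

$$\exp\big(\mu\langle p,z\rangle-\tfrac12\mu^2p^T\Sigma p\big).$$

It lies between $e^{-1/20}$ and $e^{1/20}$ unless $|\langle p,z\rangle|>1/(50\beta)$. Under either law, $\langle p,z\rangle$ is Gaussian with mean in $[0,2\beta]$ and variance at most one, by (10). The exceptional event therefore has probability at most $1/(2\Theta)$ under either law. Since $R/\Theta=r$ and $e^{1/10}<6/5$, we obtain (13).

*Step 4: Decreasing the potential.* The law of $W_0$ does not depend on the choice of outgoing edge. By (O2), we can choose an edge with $\mathbf E\bar y(W_0)\le-\delta/\nu$. Let $S'$ be the set of leaves below it, and let $\Phi'$ be the potential of the child.

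Let $\xi$ be an independent standard normal variable. Put $s=\eta\xi$ if the edge is long and $s=0$ if it is short. The Gaussian vector of the child has the law of $z+su$. Since $\langle u,\cdot\rangle$ and $\bar y$ differ by a constant and $\mathbf Es=0$,

$$\Phi'=\mathbf E\max_{S'}(Z+s\bar y).$$

Define the random convex function $\varphi(\mu)=\max_S(Z+\mu\bar y)$. We have $0\le\bar y\le R$ on $S'$, by (O1). Therefore

$$\Phi'\le\mathbf E\min_{\beta\le\mu\le2\beta}\varphi(\mu)+R\,\mathbf E(s-\beta)_+\le\mathbf E\min_{\beta\le\mu\le2\beta}\varphi(\mu)+r,$$

where we used $\mathbf E(\eta\xi-\beta)_+\le e^{-1/(2\beta^2)}\le1/\Theta$.

For almost every $\mu$, we have $\varphi'(\mu)=\bar y(W_\mu)$. By convexity,

$$\min_{\beta\le\mu\le2\beta}\varphi(\mu)=\varphi(0)+\int_0^\beta\bar y_+(W_\mu)\,d\mu-\int_0^{2\beta}\bar y_-(W_\mu)\,d\mu.$$

Applying (13) to $\bar y_+$ and $\bar y_-$ gives

$$\begin{aligned}\Phi'-\Phi&\le\beta\Big(\tfrac65\,\mathbf E\bar y_+(W_0)-\tfrac53\,\mathbf E\bar y_-(W_0)\Big)+2r\\&\le\tfrac65\,\beta\,\mathbf E\bar y(W_0)+2r\;\le\;-\frac{\beta\delta}\nu+2r.\end{aligned}$$

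*Step 5: Summation.* Follow the chosen edges from the root to a leaf. At least $T/2$ of them have $\nu=2$. By (12),

$$0\le Cr\ell^3T-\frac{\beta\delta T}4+2rT.$$

Hence $\delta\le C\ell^4r$, which is a contradiction for large $C_2$. ■

### C.3 Proof of Theorem 2

Enlarge $R$ so that $\Theta=R/\rho$ is an integer exceeding a suitable absolute constant. Then $\ell=\ln\Theta$ is still at most a constant times the logarithm in the theorem. Put

$$d=\operatorname{sfat}(K,\rho),\quad r=10\rho,\quad h=\lceil16(d+1)\ell\rceil,\quad T=\lceil C_2\ell^7h\rceil,\quad\delta=4C_2\ell^4r.$$

Since $d\le\Theta^2$, we have $h\le T\le\Theta^3$. It suffices to prove that $H(K,2\delta)\le T$. Indeed, Lemma 10 with $\Lambda=\lceil12\delta/\rho\rceil\le C\ell^4$ then gives

$$H(K,\rho/6)\le C\ell^8T\le C(d+1)\ell^{16}.$$

Suppose that $H(K,2\delta)>T$. Lemma 11 gives a $\delta$-obstruction of depth $T$ and width $m=\Theta^2$. We will move it into a set that satisfies (6).

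Apply the Johnson–Lindenstrauss lemma, with $\theta=\Theta^{-2}$, to all edge gradients $a$ and all vectors $w_i/R$, where the $w_i$ are the leaf labels. There are at most $3m^T$ vectors. We obtain a linear map $\Gamma$ into dimension at most $C\Theta^4T\ell\le\Theta^8$.

Replace each leaf label $w_i$ by $\Gamma w_i$. Replace each edge function $\langle a,\cdot\rangle-b$ by $\frac12(\langle\Gamma a,\cdot\rangle-b+\rho)$. Each inner product $\langle a,w_i\rangle$ changes by at most $\rho$, so this produces a $(\delta/4)$-obstruction in

$$\tilde K=\operatorname{conv}\{\Gamma w_i\}\subset\mathcal B(2R).$$

We next show that $\tilde K$ inherits the predictors of $K$. For coefficients with $\sum_i|\alpha_i|\le1$, preservation of inner products gives

$$\Big\|\Gamma\sum_i\alpha_iw_i\Big\|\le\Big\|\sum_i\alpha_iw_i\Big\|+R\sqrt\theta=\Big\|\sum_i\alpha_iw_i\Big\|+\rho.$$

Let $u$ be a vector of norm at most one in the new space. By the minimax theorem,

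$$\min_{\|u'\|\le1}\max_i\big|\langle u,\Gamma w_i\rangle-\langle u',w_i\rangle\big|=\max_{\sum_i|\alpha_i|\le1}\Big\{\Big\langle u,\Gamma\sum_i\alpha_iw_i\Big\rangle-\Big\|\sum_i\alpha_iw_i\Big\|\Big\}\le\rho.$$

The same approximation holds for convex combinations of the $w_i$, and these belong to $K$. Passing $u'$ in place of each $u$ to the predictors of $K$, and using Lemma 6(a), gives

$$\operatorname{ent}(\tilde K,5\rho,\Theta^5)\le\operatorname{ent}(K,4\rho,\Theta^5)\le8d\ell.$$

The symmetric set $\tilde K-\tilde K$ has radius at most $4R\le\Theta r$. By Lemma 6(c), it satisfies (6) with the parameters $\Theta$, $r$ and $h$ above. It contains a translate of $\tilde K$, and hence a $(\delta/4)$-obstruction of depth $T$ and width $\Theta^2$. Since $\delta/4=C_2\ell^4r$, this contradicts Lemma 12. ■

## References

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory (COLT)*, 2009.

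G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *Symposium on Discrete Algorithms (SODA)*, 2020.

B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *The Annals of Statistics*, 27, 1999.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

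W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. *The Annals of Probability*, 15, 1987.

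A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Manuscript, 2012.

K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, Toyota Technological Institute at Chicago, 2012.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.
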